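\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title[The coderivative criterion for directional openness]{An elementary proof of the coderivative criterion for directional openness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, based on nearest points, of the Dinh--Pham coderivative criterion for directional linear openness of a closed set-valued mapping in finite dimensions. The cone of input directions is assumed closed and convex, and the output directions are arbitrary. The proof gives the exact modulus and corrects the original statement at its endpoint. We also reprove the equivalence with directional regularity and continuity. Finally, we prove the criterion by variations for polyhedral output cones, and show that it fails for every other closed convex output cone.
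\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the \emph{openness} of a set-valued mapping $F\colon\R^n\rightrightarrows\R^m$ when both the argument and the value may move only in prescribed directions. For the theory without such restrictions, see the monograph \cite{Ioffe}.

In that theory, openness of $F$, metric regularity of $F$ and a continuity property of $F^{-1}$ are equivalent, at linear as well as nonlinear rates (Penot \cite{Penot}, Borwein and Zhuang \cite{BZ}). Mordukhovich \cite{Mord} characterized the linear case by coderivatives. Power rates are described by the variations of Frankowska \cite{Fr}; see \cite{BZ}.

Frankowska and Quincampoix \cite{FQ} considered a cone of directions in the output space. Durea, Pan\c{t}iruc and Strugariu \cite{DPS17} allowed a set $L$ of input directions together with a set $M$ of output directions, and obtained both necessary and sufficient coderivative conditions. Nonlocal versions of their notions are studied in \cite{DTT}. In the same setting, Dinh and Pham \cite{DP} gave three characterizations of directional openness.

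Our main concern is their coderivative criterion \cite[Theorem~3.4]{DP}. Its proof in \cite{DP} uses the equivalence of openness with continuity of the inverse, a directional Ekeland principle, the sum rule for limiting subdifferentials, and an estimate for the normals to an auxiliary subset of the graph. We show that all of these can be replaced by the existence of nearest points and the expansion of a squared norm. We treat the other two characterizations as well. The results are the following.

\begin{enumerate}[{\rm (i)}]
\item For arbitrary $F$, $L$ and $M$, the three directional properties in \cite[Theorem~3.1]{DP} are restatements of a single inequality (Theorem~\ref{T1}).

\item If $F$ is closed and $\cone L$ is closed and convex, then directional linear openness with modulus $c$ is equivalent to the coderivative condition of \cite{DP} with the same $c$ (Theorem~\ref{T2}). The assumptions of \cite{DP} on $M$ are not needed, and it is enough to test ordinary regular coderivatives.

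\item If, in addition, $\cone M$ is polyhedral, then the criterion by variations \cite[Theorem~3.5]{DP} holds (Theorem~\ref{T3}).
\end{enumerate}

The statements in (ii) and (iii) differ from those of \cite{DP} because the latter are not correct as printed. Theorem~3.4 there equates the coderivative condition for $c$ with openness for every modulus $a<c$. The sufficiency half of this is contained in Theorem~\ref{T2}. The necessity half fails for $F(x)=\sin x$ (Example~\ref{E1}); it becomes true if $c$ is replaced by each $a<c$, or if the openness is uniform in $a$ (Corollary~\ref{C1}). Theorem~3.5 there has a counterexample for every closed convex output cone that is not polyhedral (Proposition~\ref{P1}).

The idea behind Theorem~\ref{T2} is borrowed from control theory. It is the extremal aiming of Krasovskii and Subbotin \cite{KS}, in the form called \emph{proximal aiming} by Clarke, Ledyaev, Stern and Wolenski \cite{CLSW95,CLSW98}. The assertion \eqref{meet} below, which we prove in full, is a case of the weak invariance theorem with a constant set of velocities. It is also related to the mean value inequality of \cite{CL}. Aubin \cite{Aubin} has used viability theory to characterize the nondirectional pseudo-Lipschitz property by derivatives. What we add is the observation that the directional coderivative condition is exactly the aiming condition for one compact convex set per output direction.

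Section~\ref{Prelim} fixes the terminology, and Section~\ref{Main} contains the theorems and their proofs. None of the three proofs depends on another.

\section{Preliminaries}\label{Prelim}

All spaces, including $\R^n\times\R^m$, carry the Euclidean norm. We write $\B(x,t)$ for the open ball with center $x$ and radius $t$, and $\B$, $\cB$ for the open and closed unit balls. For a set $A$, let $\cone A:=\{ta : t\geqslant0,\ a\in A\}$.

Throughout, $F\colon\R^n\rightrightarrows\R^m$ is a set-valued mapping with graph $G$, and $\bar z=(\bar x,\bar y)$ is a point of $G$. We call $F$ \emph{closed} when $G$ is closed. The letters $L$ and $M$ stand for nonempty subsets of the unit spheres of $\R^n$ and $\R^m$, and
$$C:=\cone L,\qquad K:=\cone M.$$
Note that $C$ is closed if and only if $L$ is. Up to notation, the definitions below are those of \cite{DP}.

\subsection{Directional minimal time function}

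Following \cite{DPS16}, for $x\in\R^n$ and $\Omega\subset\R^n$ put
$$T_L(x,\Omega):=\inf\{\|x'-x\| \ :\ x'\in\Omega\cap[x+C]\},$$
where $\inf\emptyset=+\infty$. We abbreviate $T_L(x,\{x'\})$ to $T_L(x,x')$.

\subsection{Directional openness, regularity and continuity}

Let $\phi\colon[0,+\infty)\to[0,+\infty)$ be continuous and strictly increasing, with $\phi(0)=0$, and set $\phi(+\infty):=+\infty$. Changing $\phi$ away from $0$ does not affect the next definition, so we assume that $\phi$ is onto. Then $\phi^{-1}$ is a function of the same kind.

\begin{definition}\label{D1}
Around $\bar z$ and with respect to $L$ and $M$, the mapping $F$ is called
\begin{enumerate}[{\rm (i)}]
\item \emph{directionally $\phi$-open} if, for some $\rho>0$,
\begin{equation}\label{open}
\B(y,\phi(t))\cap[y+K]\subset F\big(\B(x,t)\cap[x+C]\big)
\end{equation}
whenever $(x,y)\in G\cap\B(\bar z,\rho)$ and $0<t<\rho$;

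\item \emph{directionally $\phi$-regular} if, for some $\rho>0$,
$$T_L(x,F^{-1}(y))\leqslant\phi\big(T_M(y,F(x))\big)$$
whenever $(x,y)\in\B(\bar z,\rho)$ and $T_M(y,F(x))<\rho$;

\item \emph{directionally $\phi$-continuous} if, for some $\rho>0$,
$$T_M(y,F(x'))\leqslant\phi\big(T_L(x',x)\big)$$
whenever $(x,y)\in G\cap\B(\bar z,\rho)$ and $x'\in\B(\bar x,\rho)$.
\end{enumerate}
\end{definition}

For $\phi(t)=ct^r$ with $c>0$ and $r\geqslant1$, property (i) is called directional openness \emph{at rate $r$ with modulus $c$}, and for $r=1$ directional \emph{linear} openness with modulus $c$. Openness is always understood around $\bar z$ and with respect to $L$ and $M$.

\subsection{Directional normal cones and coderivatives}

\begin{definition}
Let $z\in G$. The \emph{regular normal cone} $\widehat N_{L,M}(G,z)$ consists of the vectors $\zeta\in\R^n\times\R^m$ such that, for each $\epsilon>0$,
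$$\langle\zeta,z'-z\rangle\leqslant\epsilon\|z'-z\|$$
for all $z'\in G\cap[z+C\times K]$ close enough to $z$. The \emph{limiting normal cone} $N_{L,M}(G,z)$ consists of the limits of sequences $\zeta_k\in\widehat N_{L,M}(G,z_k)$ with $z_k\in G$ and $z_k\to z$. The \emph{limiting directional coderivative} is
$$D^*_{L,M}F(z)(y^*):=\{x^*\in\R^n \ :\ (x^*,-y^*)\in N_{L,M}(G,z)\}.$$
\end{definition}

Dropping the restriction $z'\in z+C\times K$ gives the ordinary regular normal cone $\widehat N(G,z)$. The coderivative built from it is denoted by $\widehat D^*F(z)$. Directly from the definitions,
\begin{equation}\label{incl}
\widehat N(G,z)\subset\widehat N_{L,M}(G,z)\subset N_{L,M}(G,z).
\end{equation}

\subsection{Directional variations}

For $r\geqslant1$, $z=(x,y)\in G$ and $t>0$, put
$$Q(z,t):=t^{-r}\big(F(\B(x,t)\cap[x+C])-y\big).$$

\begin{definition}
A vector $v\in K$ belongs to the \emph{directional variation} $F^{(r)}_{L,M}(\bar z)$ if, whenever $z_k\to\bar z$ in $G$ and $t_k\to0^+$, one can find $v_k\in Q(z_k,t_k)$ with $v_k\to v$ and $v-v_k\in K$.
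\end{definition}

Since $0\in Q(z,t)$, it is enough to find $v_k$ for large $k$.

\section{Main results}\label{Main}

\subsection{Directional openness, regularity and continuity}

\begin{theorem}[{\cite[Theorem~3.1]{DP}}]\label{T1}
For arbitrary $F$, $L$, $M$ and $\phi$ as in Section~\ref{Prelim}, each of the following conditions implies the other two.
\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally $\phi$-open around $\bar z$ for $L$ and $M$.
\item $F$ is directionally $\phi^{-1}$-regular around $\bar z$ for $L$ and $-M$.
\item $F^{-1}$ is directionally $\phi^{-1}$-continuous around $(\bar y,\bar x)$ for $-M$ and $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We check that each condition says that
\begin{equation}\label{common}
T_L(x,F^{-1}(y'))\leqslant\phi^{-1}(\|y'-y\|)
\end{equation}
for all $(x,y,y')$ near $(\bar x,\bar y,\bar y)$ with $y\in F(x)$ and $y'\in y+K$.

For (iii) this is immediate, since $T_{-M}(y',y)$ equals $\|y'-y\|$ if $y'\in y+K$, and $+\infty$ otherwise.

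For (i), the inclusion \eqref{open} means that, for $y'\in y+K$,
$$\phi^{-1}(\|y'-y\|)<t\quad\Longrightarrow\quad T_L(x,F^{-1}(y'))<t.$$
For small $t$ and $(x,y)$ near $\bar z$, this follows from \eqref{common}. Conversely, it gives \eqref{common} when $t$ decreases to $\phi^{-1}(\|y'-y\|)$.

For (ii), we have
$$T_{-M}(y',F(x))=\inf\{\|y'-y\| \ :\ y\in F(x),\ y'\in y+K\}.$$
So (ii) gives \eqref{common} because $\phi^{-1}$ is increasing. Conversely, if $(x,y')$ is near $\bar z$ and the infimum is small, then a minimizing sequence eventually lies near $\bar y$. Passing to the limit in \eqref{common} along it gives (ii).
\end{proof}

\subsection{Directional openness and coderivatives}

We come to the main theorem. Condition (ii) in it is the coderivative condition of \cite[Theorem~3.4]{DP}.

\begin{theorem}\label{T2}
Suppose that $F$ is closed and that $C$ is closed and convex. For any $M$ and any $c>0$, the following conditions are equivalent.
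\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally linearly open with modulus $c$.
\item For some $\rho>0$, whenever $z\in G\cap\B(\bar z,\rho)$, $y^*\in\R^m$, $x^*\in D^*_{L,M}F(z)(y^*)$ and $v\in M$, there is $u\in C\cap\cB$ with
$$\langle x^*,u\rangle\leqslant c\langle y^*,v\rangle.$$
\item Condition {\rm (ii)} holds with $\widehat D^*F$ in place of $D^*_{L,M}F$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $v\in M$ consider the compact convex set
$$W_v:=(C\cap\cB)\times\{cv\}.$$
Its elements have norm at most $R:=\sqrt{1+c^2}$. With $\zeta=(x^*,-y^*)$, the conclusion of (ii) reads
\begin{equation}\label{aim}
\min_{w\in W_v}\langle\zeta,w\rangle\leqslant0.
\end{equation}

(i) $\Rightarrow$ (ii). Take $\rho$ from Definition~\ref{D1}(i). Let $z=(x,y)\in G\cap\B(\bar z,\rho)$, $v\in M$ and $\zeta\in\widehat N_{L,M}(G,z)$. For small $t>0$, apply \eqref{open} to the point $y+ct(1-t)v$. This gives $u_t\in C\cap\B$ such that
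$$z+tw_t\in G,\qquad\text{where } w_t:=(u_t,\,c(1-t)v)\in C\times K.$$
The vectors $w_t$ are bounded, so they have a cluster point $w\in W_v$ as $t\to0^+$, and the definition of $\widehat N_{L,M}$ gives $\langle\zeta,w\rangle\leqslant0$. This is \eqref{aim}. It extends to limiting normals, because its left side is continuous in $\zeta$ and the ball $\B(\bar z,\rho)$ is open.

(ii) $\Rightarrow$ (iii). This follows from \eqref{incl}.

(iii) $\Rightarrow$ (i). Let $z=(x,y)\in G\cap\B(\bar z,\rho/2)$ and $0<t<\rho/(4R)$. Every point of $\B(y,ct)\cap[y+K]$ has the form $y+csv$ with $v\in M$ and $0\leqslant s<t$. It suffices to show that
\begin{equation}\label{meet}
G\cap[z+sW_v]\ne\emptyset,
\end{equation}
for then $y+csv\in F(x+su)$ with $su\in C$ and $\|su\|\leqslant s<t$.

Fix an integer $\ell\geqslant1$ and put $h:=s/\ell$. Starting from $p_0:=z$, we construct points $p_0,\dots,p_\ell$ with
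\begin{equation}\label{ind}
p_k\in z+khW_v\qquad\text{and}\qquad\dist(p_k,G)^2\leqslant kh^2R^2.
\end{equation}
Given $p_k$ with $k<\ell$, let $q$ be a point of $G$ nearest to $p_k$. For $q'\in G$, expanding $\|p_k-q\|^2\leqslant\|p_k-q'\|^2$ gives
$$2\langle p_k-q,\,q'-q\rangle\leqslant\|q'-q\|^2,$$
so $p_k-q\in\widehat N(G,q)$. Since $z\in G$, we also have
$$\|q-z\|\leqslant2\|p_k-z\|\leqslant2sR<\rho/2,$$
so $q\in\B(\bar z,\rho)$. By (iii), in the form \eqref{aim}, there is $w\in W_v$ with $\langle p_k-q,w\rangle\leqslant0$. Put $p_{k+1}:=p_k+hw$. This point lies in $z+(k+1)hW_v$ because $W_v$ is convex, and
$$\dist(p_{k+1},G)^2\leqslant\|p_k-q+hw\|^2\leqslant\dist(p_k,G)^2+h^2R^2.$$
This proves \eqref{ind}.

Taking $k=\ell$, we see that the compact set $z+sW_v$ is at distance at most $sR/\sqrt{\ell}$ from the closed set $G$. As $\ell$ is arbitrary, \eqref{meet} follows.
\end{proof}

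In \cite{DP} the openness condition is imposed for all moduli below $c$. In that language the theorem takes the following form.

\begin{corollary}\label{C1}
Let $F$ be closed, let $C$ be closed and convex, and let $c>0$.
\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally linearly open with every modulus $a\in(0,c)$ if and only if, for every $a\in(0,c)$, Theorem~\ref{T2}{\rm (ii)} holds with $a$ in place of $c$ and a radius that may depend on $a$.
\item Theorem~\ref{T2}{\rm (ii)} holds for $c$ itself if and only if $F$ is directionally linearly open with every modulus $a\in(0,c)$ and the radius in Definition~\ref{D1}{\rm (i)} can be chosen independently of $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{T2} to each $a$. For (ii), apply it to $c$ and use $\B(y,ct)=\bigcup_{0<a<c}\B(y,at)$.
\end{proof}

The independence of $a$ in Corollary~\ref{C1}(ii) is absent from \cite[Theorem~3.4]{DP}, but it cannot be omitted.

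\begin{example}\label{E1}
Let $n=m=1$, $L=M=\{-1,1\}$, $F(x)=\{\sin x\}$, $\bar z=(0,0)$ and $c=1$. For each $a\in(0,1)$ we have $\cos x>a$ near $0$, so $F$ is linearly open with modulus $a$. On the other hand, $(-\cos x,1)$ is a regular normal to $G$ at $(x,\sin x)$. For this normal and $v=1$, Theorem~\ref{T2}(ii) would require $u\cos x\geqslant1$ for some $u\in[-1,1]$. This is impossible when $0<|x|<\pi$.
\end{example}

\subsection{Directional openness and variations}

A convex cone is \emph{polyhedral} if it is defined by finitely many homogeneous linear inequalities.

\begin{theorem}[{compare \cite[Theorem~3.5]{DP}}]\label{T3}
Suppose that $F$ is closed, that $C$ and $K$ are closed and convex, and let $r\geqslant1$ and $c>0$.
\begin{enumerate}[{\rm (i)}]
\item If $F$ is directionally open at rate $r$ with modulus $c$, then $c\B\cap K\subset F^{(r)}_{L,M}(\bar z)$.
\item If $K$ is polyhedral and $c\B\cap K\subset F^{(r)}_{L,M}(\bar z)$, then $F$ is directionally open at rate $r$ with every modulus $a\in(0,c)$.
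\end{enumerate}
\end{theorem}

In place of the iteration used in \cite{DP}, we minimize one function, in the manner of the general regularity criteria in \cite{Ioffe}.

\begin{proof}
(i) By \eqref{open}, one can take $v_k=v$ for large $k$.

(ii) Fix $b\in(a,c)$ and define $\theta\in(0,1)$ by $a=b(1-\theta)^r$. We claim that there is $\rho>0$ such that, for all $z\in G\cap\B(\bar z,\rho)$, $t\in(0,\rho)$ and $w\in K$ with $\|w\|=b$,
\begin{equation}\label{unif}
w\in Q(z,t)+(\theta^rb\,\B\cap K).
\end{equation}
If not, \eqref{unif} fails along sequences $z_k\to\bar z$, $t_k\to0^+$ and $w_k\to w$. Put $v:=(1-\eta)w$, where $0<\eta<\theta^r$. Then $w_k-v\in K$ for large $k$. Indeed, let $\lambda\geqslant0$ be one of the finitely many linear inequalities defining $K$. If $\lambda(w)=0$, then $\lambda(w_k-v)=\lambda(w_k)\geqslant0$. Otherwise $\lambda(w_k-v)\to\eta\lambda(w)>0$. Since $v\in c\B\cap K$, there are $v_k\in Q(z_k,t_k)$ with $v_k\to v$ and $v-v_k\in K$. Hence $w_k-v_k\in K$ for large $k$, and $\|w_k-v_k\|\to\eta b<\theta^rb$. This contradiction proves the claim.

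Now let $z_0=(x_0,y_0)\in G$ and $y'\in y_0+K$. The continuous coercive function
$$f(x,y):=\|x-x_0\|+\big(\|y'-y\|/a\big)^{1/r}$$
attains its minimum over the closed set $\Omega:=G\cap([x_0+C]\times[y'-K])$, which contains $z_0$, at some point $z=(x,y)$. From $f(z)\leqslant f(z_0)$ we get
\begin{equation}\label{est}
\|x-x_0\|\leqslant\big(\|y'-y_0\|/a\big)^{1/r},\qquad\|y'-y\|\leqslant\|y'-y_0\|.
\end{equation}
So if $\|z_0-\bar z\|$ and $\|y'-y_0\|$ are small enough, then $z\in\B(\bar z,\rho)$ and $t:=(\|y'-y\|/b)^{1/r}<\rho$.

Suppose that $t>0$. Applying \eqref{unif} to $w=t^{-r}(y'-y)$ and using $C+C=C$, we obtain $(x_1,y_1)\in\Omega$ with $\|x_1-x\|<t$ and $\|y'-y_1\|<\theta^rbt^r$. Then
$$f(x_1,y_1)<\|x-x_0\|+t+\frac{\theta t}{1-\theta}=\|x-x_0\|+\frac{t}{1-\theta}=f(z),$$
which is impossible. Therefore $y'=y\in F(x)$ with $x\in x_0+C$. The first inequality in \eqref{est} now gives openness at rate $r$ with modulus $a$.
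\end{proof}

No other closed convex cone can be allowed in part (ii).

\begin{proposition}\label{P1}
Suppose that $K$ is closed and convex but not polyhedral. Then there is a closed mapping $F\colon\R\rightrightarrows\R^m$ such that, at $\bar z=(0,0)$ and for every $L$, we have $F^{(r)}_{L,M}(\bar z)=K$ for all $r\geqslant1$, while $F$ is not directionally $\phi$-open for any $\phi$.
\end{proposition}

\begin{proof}
Let $S:=K\cap(-K)$. The closed pointed cone $K\cap S^\perp$ has a compact convex base $D$, and $K=S+\cone D$. Since $K$ is not polyhedral, $D$ has infinitely many extreme points. Choose distinct extreme points $e_1,e_2,\dots$ converging to a point different from all of them, and pairwise disjoint open balls $O_j$ centered at the $e_j$. The convex hull $D_j$ of $D\setminus O_j$ is compact and does not contain $e_j$. Hence $K_j:=S+\cone D_j$ is a closed convex subcone of $K$ with $e_j\notin K_j$. As the balls are disjoint, each $v\in K$ lies in all but at most one of the cones $K_j$.

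Define $F(0):=K$, $F(1/j):=K_j$ for $j\geqslant1$, and $F(x):=\emptyset$ elsewhere. This mapping is closed. Let $v\in K$, let $(x_k,y_k)\to(0,0)$ in $G$ and let $t_k\to0^+$. For large $k$ the convex cone $F(x_k)$ contains $v$, and hence $y_k+t_k^rv$. So we may take $v_k=v$, and $F^{(r)}_{L,M}(\bar z)=K$.

For each $j$ and all small $t>0$, however, $F(\B(1/j,t))=K_j$, and this set contains no positive multiple of $e_j$. Thus \eqref{open} fails at the points $(1/j,0)$, which tend to $\bar z$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem~3.5]{DP} covers $c\cB\cap K$ by finitely many sets $v+(\epsilon\cB\cap K)$ with $v\in K$ and $\epsilon<c$. Such a cover need not exist. For a circular cone in $\R^3$, a point of an extreme ray lies in $v+K$ only if $v$ lies on the same ray, and there are infinitely many extreme rays.
\end{remark}

\end{document}
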